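# SECOND-ORDER ERROR RECYCLING: HOW CLOSE CAN COMPRESSED SGD GET TO THE UNCOMPRESSED RUN?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Intermittent Error Recycling (IER) gives compressed SGD the leading convergence term of uncompressed SGD. We ask how closely a compressed run can match the *model* that uncompressed SGD would have produced from the same samples. Consider objectives with Lipschitz Hessian, a small stepsize $\eta$, $M\ge2$ workers, and $b\le1$ bits per coordinate per step. We prove that the optimal root-mean-square distance is

$$\Theta\left(\frac{\sigma\nu}{M}\sqrt{\frac{\tau}{b}}\;\eta^{3/2}\right),$$

where $\sigma$ measures gradient noise, $\nu$ measures curvature noise, and $\tau$ is the effective time horizon. The upper bound comes from recycling the time integral of the error buffer along with the buffer itself. At the same budget, it improves on IER with random sparsification by a factor of order $\sqrt M/b$. The lower bound holds for all interactive protocols. At low bit rates, the same dependence on $\eta$, $b$ and $M$ is necessary on every fixed, sufficiently regular problem whose noise fields do not commute.

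## 1 INTRODUCTION

Gradient compression is usually judged by its convergence rate. Error feedback, and more recently IER (Anonymous, 2026), move the effect of compression into lower-order terms of that rate. IER rests on the fact that a worker can see its own compression error. The worker stores this error and returns it exactly every $K$ steps.

**The Replication Problem.** Returning all of the error does not return the run to the uncompressed trajectory. While an error waits in one worker's buffer, every worker evaluates its gradient at a displaced point, and no buffer records the consequences. Convergence rates do not measure this effect, since two methods with the same rate can output different models. A bound on the distance between the models is stronger, because it transfers every Lipschitz statistic of one model to the other. This leads to our question:

*Under a fixed bit rate, how close can any method get to the iterate of uncompressed SGD on the same samples?*

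The answer comes from splitting the effect of the displacement in two. One part passes through the mean Hessian. We cancel it to leading order with a second buffer, without computing any Hessian (Theorem 4.1). The other part multiplies one worker's error by another worker's curvature noise, so no single worker observes it. We show that no protocol reduces this part by more than a constant factor beyond our method, in the worst case (Theorem 5.1) or on an individual noncommutative problem (Theorem 5.3).

### 1.1 Related Work

**Error feedback.** Error feedback originates with Seide et al. (2014). Its analyses compare the iterate with a virtual sequence driven by gradients *at the compressed iterates* (Stich et al., 2018; Karimireddy et al., 2019). That sequence differs from the uncompressed run, and our proof starts from it. Tang et al. (2021) feed back two past errors to undo a momentum filter. Khirirat et al. (2019) use Hessians to remove accumulated error on quadratics. Our second buffer adapts double integration from sigma-delta modulation (Candy, 1985), and our coding of gradient differences follows DIANA (Mishchenko et al., 2019).

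**Limits of compressed optimization.** Mayekar & Tyagi (2020), Tyurin et al. (2024) and Kim (2026) prove lower bounds under compression. Iosub & Levy (2026) give a recent upper bound with a compression-free leading term. These results concern suboptimality or stationarity.

**Strong approximation and inner products.** Clark & Cameron (1980) showed that Lévy areas limit the pathwise approximation of noncommutative diffusions from Brownian increments. Dickinson (2007) treated Gaussian linear measurements. Our barrier has the same origin, but our messages may be arbitrary interactive functions of the data. The proofs reduce to inner-product estimation, in the spirit of Gap-Hamming lower bounds (Chakrabarti & Regev, 2012; Vidick, 2012) and correlation estimation (Hadar et al., 2019).

**Positioning of our contribution.** To our knowledge, these are the first matching bounds on the distance to the uncompressed run at a fixed bit rate and small stepsize.

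## 2 BACKGROUND

### 2.1 Problem Setup

Let $f=\frac1M\sum_i f_i$ on $\mathbb R^d$, with $f_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x,z)$. At step $t=0,\dots,T-1$, worker $i$ receives an independent sample $z_{t,i}\sim\mathcal D_i$. The *reference run* is

$$y_0=x_0,\qquad y_{t+1}=y_t-\frac\eta M\sum_{i=1}^M\nabla f_i(y_t,z_{t,i}).$$

The mean-zero noise field is $\zeta_{t,i}(x)=\nabla f_i(x,z_{t,i})-\nabla f_i(x)$. A bar denotes an average over workers. For a random vector, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

**Assumption 2.1 (Smoothness).** Each $f_i$ is $L$-smooth. The Hessian $\nabla^2f$ is $\rho$-Lipschitz, and $\nabla^2f\succeq\mu I$ for some $\mu\in[-L,L]$.

**Assumption 2.2 (Noise).** For all $x,x'$, we have $\|\zeta_{t,i}(x)-\zeta_{t,i}(x')\|_4\le\nu\|x-x'\|$. Along the reference run, $\|\zeta_{t,i}(y_t)\|_4\le\sigma$ and $\|y_{t+1}-y_t\|_4\le\eta G$.

We take $L,\sigma>0$ and $\eta L\le1/2$, and assume no bound on heterogeneity. Define

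$$\lambda=1-\eta\mu,\qquad \tau=\eta\sum_{t<T}\max\{\lambda^t,\lambda^{2t}\},\qquad\theta=3\nu\sqrt{\eta\tau/M}.$$

If $\mu\ge0$, then $\tau\asymp\min\{\eta T,1/\mu\}$. In general, $\tau\le\eta Te^{2L\eta T}$.

### 2.2 Communication Protocols

At each step, workers may write prefix-free messages on a public board. The board determines who speaks next and when the step ends. Computation, memory, randomness and reading the board are free. The output $\hat y$ is a function of the board and the public randomness.

**Definition 2.3 (Budget and gap).** A protocol has *rate* $b$ and *reserve* $R$ if, for every $P\le T$, it writes at most $Md(bP+R)$ bits in expectation during the last $P$ steps. Its *gap* is $\|\hat y-y_T\|_2$.

The reserve permits occasional long messages, such as the corrections of IER.

## 3 BASELINE METHODS AND THE PATHWISE GAP

Compressed SGD sends $\mathcal C(v)$ in place of each stochastic gradient $v$. IER also sends the sum of the errors $v-\mathcal C(v)$ at the end of each period of $K$ steps. Gradient accumulation is the same scheme with $\mathcal C\equiv0$.

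**Proposition 3.1.** *Let $f_i(x,z)=\frac12\|x\|^2+\langle z,x\rangle$, with $\mathbb Ez=0$, $\|z\|=\sigma$ and $x_0=0$. Let $K\ge2$ divide $T$, and let $\eta T\in[\frac14,\frac12]$. Let compressed SGD and IER use independent unbiased compressors with $\mathbb E\|\mathcal C(v)-v\|^2=\omega\|v\|^2$. Up to absolute constants, the gaps are at least*

$$\underbrace{\sigma\sqrt{\omega/M}\,\eta^{1/2}}_{\text{compressed SGD}},\qquad\underbrace{\sigma K\sqrt{\omega/M}\,\eta^{3/2}}_{\text{IER}},\qquad\underbrace{\sigma KM^{-1/2}\,\eta^{3/2}}_{\text{accumulation}}.$$

The proof is in Appendix A. Rand-$k$ at rate $O(1/K)$ has $1+\omega=\Omega(K)$. For large $K$, the coefficient of $\eta^{3/2}$ is therefore at least of order $K^{3/2}/\sqrt M$ for IER and $K/\sqrt M$ for accumulation. We will see that the optimal order is $\sqrt K/M$.

## 4 SECOND-ORDER ERROR RECYCLING

### 4.1 Why a Gap Remains

Let $E_{t,i}$ be worker $i$'s error buffer. The model is displaced by $\eta\bar E_t$. To first order, this changes the averaged gradient by

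$$\eta\,\nabla^2f\,\bar E_t+\frac{\eta}{M^2}\sum_{i,j}(\nabla\zeta_{t,j})E_{t,i}.\tag{1}$$

The second term has conditional mean zero. The first adds up coherently within a period, and it causes the gap of IER in Proposition 3.1.

### 4.2 Key Idea: Recycling the Integrated Error

The mean Hessian varies slowly. The cumulative effect of the first term in (1) is therefore small if $S_{t,i}=\sum_{s<t}E_{s,i}$ stays bounded. Each worker can arrange this alone, by resetting its buffer to $-S_{t,i}/K$ where IER resets it to zero. Over the next $K$ steps, this offset cancels the integral accumulated so far.

Between corrections, the model moves along the previous period's mean gradient, which requires no messages.

### 4.3 Algorithm Description

Let $Q_\delta$ round each coordinate, independently and without bias, to a neighboring point of $\delta\mathbb Z$. Set $\delta=\sigma\sqrt{K/d}$.

**Algorithm 1: Distributed SGD with second-order recycling**

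*Setup.* Worker $i$ sums $K$ extra stochastic gradients at $x_0$, rounds the sum with $Q_\delta$, and sends the result $u_i$. It sets $E_{0,i}=S_{0,i}=0$.

*For $t=0,\dots,T-1$, at each worker $i$:*

1. Compute $v_{t,i}=\nabla f_i(x_t,z_{t,i})$. Set $h_{t,i}=u_i/K$ and $S_{t+1,i}=S_{t,i}+E_{t,i}$.
2. If $K$ divides $t+1$:
   - Compute $c_i=Q_\delta(E_{t,i}+v_{t,i}-h_{t,i}+S_{t+1,i}/K)$ and $u_i'=Q_\delta\big(\sum_{s=t-K+1}^tv_{s,i}\big)$.
   - Send $c_i$ and $u_i'-u_i$. Set $h_{t,i}\leftarrow h_{t,i}+c_i$ and $u_i\leftarrow u_i'$.
3. Set $E_{t+1,i}=E_{t,i}+v_{t,i}-h_{t,i}$. The public model becomes $x_{t+1}=x_t-\eta\bar h_t$.

*Read-out.* Worker $i$ sends $Q_{\eta L\delta}(E_{T,i})$. The output is $\hat y=x_T-\frac\eta M\sum_iQ_{\eta L\delta}(E_{T,i})$.

### 4.4 Approximation Guarantees

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, there are $c_0,C_0>0$, depending only on $L,\rho,\nu,\sigma,G$ and an upper bound on $\tau$, with the following property. If $\eta K^{3/2}M^{1/2}\le c_0$, then Algorithm 1 satisfies*

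$$\|\hat y-y_T\|_2\le132\,\frac{\sigma\nu\sqrt{\tau K}}{M}\,\eta^{3/2}+C_0\frac{K^{3/2}}{\sqrt M}\,\eta^2.$$

*Its rate is $O(1/K)$ and its reserve is $O(\log\frac1{\eta L})$. The setup message of worker $i$ costs $O\big(d\log(2+\sqrt K\|\nabla f_i(x_0)\|/\sigma)\big)$ expected bits. The constants in $O(\cdot)$ are absolute.*

The proof is in Appendix B. The leading term contains neither the smoothness constant nor the gradient size, and heterogeneity affects only the setup cost. For strongly convex $f$, the bound is uniform in $T$.

For scale, the noise in one sample moves the reference run by about $\eta\sigma/M$. The leading term is of order $\nu\sqrt{\eta\tau K}$ times this amount. For small stepsizes, the effect of all compression in the run is thus smaller than the contribution of a single sample.

## 5 COMMUNICATION COMPLEXITY

We now show that the second term of (1) limits every protocol, even one that knows the data distributions.

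**Theorem 5.1.** *Let $M\ge2$, $d\ge1$, $0\le\mu\le L$ and $\sigma,\nu,b>0$. Suppose that*

$$\theta\le\tfrac18e^{-24(1+b)}\qquad\text{and}\qquad\tau/\eta\ge8+4(2+R)/b.$$

*There is a quadratic problem with identically distributed workers, satisfying Assumptions 2.1 and 2.2 with $\rho=0$ and $G=3\sigma$, on which every protocol of rate $b$ and reserve $R$ has*

$$\|\hat y-y_T\|_2\ge c\,e^{-24b}\,\frac{\sigma\nu}M\sqrt{\frac\tau b}\;\eta^{3/2}.$$

*Here $c>0$ is an absolute constant.*

The proof is in Appendix C. In particular, no fixed bit rate improves the exponent $3/2$.

**Corollary 5.2 (Optimal gap).** *Fix $L\ge\mu\ge0$, $\rho\ge0$, $\sigma,\nu>0$ and $G\ge3\sigma$, and let $\tau$ range over a compact subset of $(0,\infty)$. Allow the reserve of Theorem 4.1. If $M\ge2$, $b\le1$ and $\eta M/b^2$ is sufficiently small, then the minimax gap at rate $b$ is within absolute constant factors of*

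$$\frac{\sigma\nu}M\sqrt{\frac\tau b}\;\eta^{3/2}.$$

*Proof.* Take $K=\lceil C/b\rceil$ in Theorem 4.1, for a large absolute constant $C$. The ratio of its second term to its first is $O(\sqrt{\eta K^2M})$, which is small. The conditions of Theorem 5.1 hold because $\eta$ is small, $b\ge\sqrt\eta$, and $R$ is logarithmic in $1/\eta$. ∎

The barrier also holds problem by problem. For vector fields, write $[\zeta,\zeta']=(\nabla\zeta)\zeta'-(\nabla\zeta')\zeta$. Let $\phi$ be the gradient flow of $f$ started at $x_0$.

**Theorem 5.3.** *Fix $x_0$ and a loss and data distribution shared by all workers. Suppose the sample gradients and Hessians are bounded and Lipschitz, uniformly in the sample. Let $\zeta,\zeta'$ be the noise fields of two independent samples, and suppose that $[\zeta,\zeta'](\phi(u))\neq0$ with positive probability for some $u\in[0,1]$.*

*Then there are $c_1,b_1>0$, depending only on this problem, with the following property. For every $M\ge2$ and $0<b\le b_1$, with $\eta=1/T$, all protocols of rate $b$ and reserve $o(T)$ satisfy*

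$$\liminf_{T\to\infty}\ \eta^{-3/2}\|\hat y-y_T\|_2\ge\frac{c_1}{M\sqrt b}.$$

The proof is in Appendix D. Convexity is not required, and other fixed values of $\eta T$ follow by rescaling the loss. In one dimension, the bracket vanishes almost surely at a point only if gradient noise and curvature noise are linearly dependent there. On every problem covered by the theorem, Algorithm 1 has the optimal dependence on $\eta$, $b$ and $M$.

## 6 CONCLUSION

A worker can observe its compression error and the time integral of that error, and recycling both is optimal to leading order, up to constants. What remains is an interaction between different workers' samples, of order $\eta^{3/2}/(M\sqrt b)$.

The matching bounds require a Lipschitz Hessian and $b\gg\sqrt{\eta M}$. For nonconvex objectives, the upper bound deteriorates exponentially in $\eta T$. The optimal gap at lower rates, or with Lipschitz gradients alone, remains open.

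## REFERENCES

- Anonymous. Intermittent error recycling: Narrowing the gap between compressed and uncompressed SGD. ICLR 2027 submission, 2026.
- J. Candy. A use of double integration in sigma delta modulation. *IEEE Trans. Commun.*, 1985.
- A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
- J. Clark and R. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, 1980.
- A. Dickinson. Optimal approximation of the second iterated integral of Brownian motion. *Stoch. Anal. Appl.*, 2007.
- U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
- R. Iosub and K. Y. Levy. Do compress, feel uncompressed: Aggressive communication compression via double momentum. arXiv:2612.32490, 2026.
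- S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- S. Khirirat, S. Magnússon, and M. Johansson. Compressed gradient methods with Hessian-aided error compensation. arXiv:1909.10327, 2019.
- M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703, 2026.
- P. Mayekar and H. Tyagi. Limits on gradient compression for stochastic optimization. arXiv:2001.09032, 2020.
- K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
- F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.
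- S. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
- H. Tang, Y. Li, J. Liu, and M. Yan. ErrorCompensatedX: Error compensation for variance reduced algorithms. arXiv:2108.02102, 2021.
- A. Tyurin, M. Pozzi, I. Ilin, and P. Richtárik. Shadowheart SGD. arXiv:2402.04785, 2024.
- T. Vidick. A concentration inequality for the overlap of a vector on a large set. *Chicago J. Theoret. Comput. Sci.*, 2012.

## A PROOF OF PROPOSITION 3.1

Here $\lambda=1-\eta$ and $\lambda^T\ge1/2$. The averaged compression errors $\bar\varepsilon_s$ are martingale differences with second moment at least $\omega\sigma^2/M$.

For compressed SGD, $x_T-y_T=\eta\sum_s\lambda^{T-1-s}\bar\varepsilon_s$, which gives the first bound.

For IER, the sequence $D_t=x_t-\eta\bar E_t-y_t$ obeys $D_{t+1}=\lambda D_t-\eta^2\bar E_t$, and $\bar E_T=0$. An error followed by $j$ further steps in its period therefore enters $x_T-y_T$ with a coefficient of magnitude at least $\eta^2j/2$. By orthogonality, the squared gap is at least

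$$\frac{\eta^4\omega\sigma^2}{4M}\cdot\frac TK\sum_{j<K}j^2.$$

For accumulation, $x_T=-\eta\sum_sa_s\bar z_s$, where $a_s$ is deterministic and constant on each period. The corresponding weights in $y_T$ are $\lambda^{T-1-s}$, which increase by at least $\eta/2$ per step. On each period, their squared distance from any constant sequence is at least $\eta^2(K^3-K)/48$. Multiplying by $\eta^2\sigma^2T/(MK)$ gives the last bound. ∎

## B PROOF OF THEOREM 4.1

### B.1 Two lemmas

The first lemma is the standard smoothness inequality for $L^p$.

**Lemma B.1.** *If $\mathbb E[N\mid X]=0$ and $p\in\{2,4\}$, then $\|X+N\|_p^2\le\|X\|_p^2+3\|N\|_p^2$. Hence martingale differences satisfy $\|\sum_s N_s\|_p^2\le3\sum_s\|N_s\|_p^2$.*

*Proof.* The case $p=2$ is orthogonality, and the case $X\equiv0$ is trivial. Otherwise let $g(u)=\mathbb E\|X+uN\|^4$, which is positive by Jensen's inequality. Then $g'(0)=0$, and Cauchy–Schwarz gives $g''\le12\sqrt g\,\|N\|_4^2$. Thus $(\sqrt g)''\le6\|N\|_4^2$. Integrate twice. ∎

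**Lemma B.2.** *Suppose $w_0=y_0$ and*

$$w_{s+1}=w_s-\eta\nabla f(w_s)-\eta\bar\zeta_s(x_s)+\eta U_s,$$

*where $x_s$ and $U_s$ are determined before the samples of step $s$. Then, for $t\le T$ and $p\in\{2,4\}$,*

$$\|w_t-y_t\|_p\le\tau\max_{s<t}\|U_s\|_p+\theta\max_{s<t}\|x_s-y_s\|_p.$$

*Proof.* Denote the two maxima by $U$ and $X$, and let $a_s=\|w_s-y_s\|_p$. The map $x\mapsto x-\eta\nabla f(x)$ is $\lambda$-Lipschitz. Lemma B.1 gives $\|\bar\zeta_s(x_s)-\bar\zeta_s(y_s)\|_p^2\le3\nu^2X^2/M$, and then

$$a_{s+1}^2\le(\lambda a_s+\eta U)^2+9\eta^2\nu^2X^2/M.$$

Induction, using $\sqrt{(A+B)^2+C^2}\le A+\sqrt{B^2+C^2}$ for $A\ge0$, yields

$$a_t\le\eta U\sum_{j<t}\lambda^j+\frac{3\eta\nu X}{\sqrt M}\Big(\sum_{j<t}\lambda^{2j}\Big)^{1/2}.\qquad∎$$

### B.2 Proof of the theorem

Put $r=\eta\sigma\sqrt{K/M}$ and $D=44(1+L\tau)r$. Choose $c_0$ so that

$$\theta\le\tfrac12,\qquad\nu D\le\sigma,\qquad L(D+\eta KG)\le\sigma/\sqrt{KM}.\tag{2}$$

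**Step 1: A formula for the buffers.** Suppress the worker index, and let $I_k=\{kK,\dots,kK+K-1\}$. Regard the setup as period $I_{-1}$, with $x_s=y_s=x_0$ for $s<0$.

During $I_k$, the predictor is $u^{(k)}=\sum_{s\in I_{k-1}}v_s+p_k$, where $p_k$ is a rounding error. The correction ensures $E_{kK}=-S_{kK}/K+q_k$, where $q_k$ is another rounding error and $q_0=0$. For $t\in I_k$, define

$$A_t=\sum_{s=kK}^{t-1}\big(v_s-u^{(k)}/K\big).$$

Then

$$E_t=q_k-S_{kK}/K+A_t,\qquad S_{(k+1)K}=Kq_k+\sum_{t\in I_k}A_t.\tag{3}$$

The second identity follows by summing the first over $I_k$.

**Step 2: A coarse bound.** We prove by induction on $t\le T$ that

$$\|\eta\bar E_t\|_4\le22r,\qquad\|\eta\bar S_t\|_4\le33Kr,\qquad\|x_t-y_t\|_4\le D.\tag{4}$$

The case $t=0$ is trivial. Assume (4) at all earlier times. By (2), for $s,s'<t$ with $|s-s'|\le2K$,

$$\|\zeta_{s,i}(x_s)\|_4\le2\sigma,\qquad\|\nabla f_i(x_s)-\nabla f_i(x_{s'})\|_4\le2\sigma/\sqrt{KM}.$$

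With $j=t-kK$, we have

$$A_t=\sum_{s=kK}^{t-1}v_s-\frac jK\sum_{s\in I_{k-1}}v_s-\frac jKp_k.$$

Split $\eta\bar A_t$ into three parts and bound each in $L^4$.

- The noise part is a martingale sum in which each worker's squared coefficients total at most $2K$. Lemma B.1 bounds it by $\sqrt{24}\,r$.
- The gradient part is $\eta j$ times a difference of two averages of $\nabla f(x_s)$. It is at most $2r$.
- Rounding errors have length at most $\sigma\sqrt K$ and are conditionally independent and centered. Their contribution is at most $\sqrt3\,r$.

Thus $\|\eta\bar A_t\|_4\le9r$, and the same holds at earlier times. Also $\|\eta\bar q_k\|_4\le\sqrt3\,r$. By (3), $\|\eta\bar S_{kK}\|_4\le11Kr$, and the first two bounds of (4) follow.

Let $e_t=\eta\bar E_t$ and $\tilde x_t=x_t-e_t$. Then $\tilde x_{t+1}=\tilde x_t-\eta\bar v_t$. Apply Lemma B.2 to $\tilde x$, with $U_s=\nabla f(\tilde x_s)-\nabla f(x_s)$. This gives

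$$\|x_t-y_t\|_4\le22r+22L\tau r+\theta D\le D,$$

which completes the induction.

**Step 3: Cancelling the mean Hessian.** Let $H_t=\nabla^2f(y_t)$ and define

$$w_t=\tilde x_t+\eta^2H_{t-1}\bar S_t.$$

Since $\bar S_{t+1}=\bar S_t+\bar E_t$, this sequence satisfies the recursion of Lemma B.2 with

$$U_t=\eta(H_t-H_{t-1})\bar S_t+[\nabla f(w_t)-\nabla f(\tilde x_t)]+[\nabla f(\tilde x_t)+H_te_t-\nabla f(x_t)].$$

The last bracket has length at most $\rho(\|x_t-y_t\|+\|e_t\|)\|e_t\|$. Hölder's inequality and (4) give

$$\|U_t\|_2\le33r\,(\eta K\rho G+\eta KL^2+\rho D).$$

Let $\gamma=\max_{t\le T}\|\tilde x_t-y_t\|_2$, which is finite by (4). Lemma B.2 now yields

$$\gamma\le33\eta LKr+\tau\max_t\|U_t\|_2+\theta(22r+\gamma).$$

Since $\theta\le1/2$,

$$\gamma\le44\theta r+66r\big[\eta K(L+\tau L^2+\tau\rho G)+\tau\rho D\big].$$

The read-out satisfies $\|\hat y-\tilde x_T\|_2\le\eta Lr$. Substituting $r$, $D$ and $\theta$ proves the bound on the gap.

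**Step 4: Counting bits.** An integer $n$ has a prefix-free code of length $O(\log(2+|n|))$. By Jensen's inequality, a random vector $X\in\delta\mathbb Z^d$ therefore costs $O\big(d\log(2+\|X\|_2/(\delta\sqrt d))\big)$ expected bits.

Repeat the estimates of Step 2 for a single worker, including the full-period sum $j=K$. They show that $c_i$, $u_i'-u_i$ and $E_{T,i}$ have $L^2$ norm $O(\sigma\sqrt K)=O(\delta\sqrt d)$. Each period therefore costs $O(d)$ bits per worker, and the read-out costs $O(d\log\frac1{\eta L})$. The setup message has $L^2$ norm at most $K\|\nabla f_i(x_0)\|+2\sigma\sqrt K$, which gives its stated cost. ∎

## C PROOF OF THEOREM 5.1

### C.1 Protocols and inner products

Both lower bounds condition on side information $\mathcal G$ that includes all of the protocol's randomness. It determines the samples except for variables $X_i$, which are independent of each other and of $\mathcal G$. The variable $X_i$ affects only worker $i$'s samples in the last $P$ steps. Let $\Pi$ be the transcript of those steps. We use two standard facts, with information measured in nats.

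**(F1)** The $X_i$ are independent given $(\mathcal G,\Pi)$. Indeed, the inputs on which a deterministic protocol produces a given transcript form a product set.

**(F2)** Split the inputs into any independent pieces. Their mutual informations with $\Pi$, given $\mathcal G$, sum to at most $\mathcal H:=H(\Pi\mid\mathcal G)$. Since transcripts are prefix-free, $\mathcal H\le Md(bP+R)$.

**Lemma C.1.** *Let $\mathcal A,\mathcal B$ be disjoint sets of $m$ workers each. Let the input of each such worker consist of independent vectors $X_i^1,\dots,X_i^d\sim N(0,I_n)$. Put*

$$\alpha^j=m^{-1/2}\sum_{i\in\mathcal A}X_i^j,\qquad\beta^j=m^{-1/2}\sum_{i\in\mathcal B}X_i^j.$$

*Let $\gamma^j$ be $\mathcal G$-measurable, and let $C\succeq c_*I\succ0$ be a fixed diagonal matrix. Then any functions $\hat F_j$ of $(\mathcal G,\Pi,(X_i)_{i\in\mathcal B})$ satisfy*

$$\sum_{j=1}^d\mathbb E\big(\hat F_j-\langle\alpha^j,C(\beta^j+\gamma^j)\rangle\big)^2\ge c_*^2\,nd\,\exp\Big(-\frac{2\mathcal H}{mnd}\Big).$$

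*Proof.* Let $\Sigma_i^j=\operatorname{Cov}(X_i^j\mid\mathcal G,\Pi)$, and let $\Sigma_{\mathcal A}^j,\Sigma_{\mathcal B}^j$ be the averages over the two groups. By (F1), these averages are the conditional covariances of $\alpha^j$ and $\beta^j$, and conditioning further on the inputs of $\mathcal B$ does not change the first. The $j$-th error is therefore at least

$$\mathbb E\big[(\beta^j+\gamma^j)^\top C\Sigma_{\mathcal A}^jC(\beta^j+\gamma^j)\big]\ge\mathbb E\operatorname{tr}(C\Sigma_{\mathcal A}^jC\Sigma_{\mathcal B}^j).$$

By the AM–GM inequality for eigenvalues and the concavity of $\ln\det$, this is at least

$$c_*^2n\,\mathbb E\exp\Big(\frac1{mn}\sum_{i\in\mathcal A\cup\mathcal B}\ln\det\Sigma_i^j\Big).$$

Gaussians maximize entropy for a given covariance, so $\mathbb E\ln\det\Sigma_i^j\ge-2I(X_i^j;\Pi\mid\mathcal G)$. Apply Jensen's inequality to the expectation and to the average over $j$, and then use (F2). ∎

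### C.2 Proof of the theorem

**Step 1: The instance.** Let $z=(g,a)$, with independent $g\sim N(0,\frac{\sigma^2}{16d}I)$ and $a\sim N(0,\frac{\nu^2}4I)$. Take $x_0=0$ and

$$f_i(x,z)=\frac12\sum_{j=1}^d(\mu+a^j)(x^j)^2+\langle g,x\rangle.$$

Assumption 2.1 holds with $\rho=0$. Gaussian fourth moments give the Lipschitz condition of Assumption 2.2, and $\|g\|_4\le\sigma/2$.

Suppose the noise bound $\sigma$ holds before time $t$. Since $y_t=-\eta\sum_{s<t}\lambda^{t-1-s}\bar\zeta_s(y_s)$, Lemma B.1 gives $\|y_t\|_4\le\sigma\sqrt{3\eta\tau/M}$. Hence $\|\zeta_{t,i}(y_t)\|_4\le\sigma/2+\theta\sigma\le\sigma$, and the bound holds at all times. As $\mu\tau\le1$, we may take $G=3\sigma$.

**Step 2: Blocks.** Set

$$P=\min\{T,\lfloor1/(2\eta\mu)\rfloor\},\qquad\ell=\lceil1/b\rceil,\qquad n=\lfloor P/(2\ell)\rfloor,\qquad m=\lfloor M/2\rfloor,$$

with $P=T$ if $\mu=0$. Then $\lambda^P\ge1/2$ and $\tau/4\le\eta P\le2\tau$. The hypotheses give $P\ge2\ell$ and $R\le bP$. Thus $n\ge P/(4\ell)$, and since $m\ge M/3$,

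$$\frac{\mathcal H}{mnd}\le24b\ell\le24(1+b).\tag{5}$$

Choose $n$ disjoint blocks of $2\ell$ consecutive steps among the last $P$. Let $\chi_t$ equal $1$ on the first half of each block and $-1$ on the second.

**Step 3: Extracting an inner product.** Fix a coordinate and suppress its index. We have

$$y_T=-\eta\sum_t\bar g_t\lambda^{T-1-t}\Psi_t,\qquad\Psi_t=\prod_{s=t+1}^{T-1}(1+\xi_s),\qquad\xi_s=-\eta\bar a_s/\lambda.$$

The $\xi_s$ are independent and centered, with variance $\kappa^2=\eta^2\nu^2/(4\lambda^2M)$. Since $P\kappa^2\le2\theta^2/9$, we have $\mathbb E(\Psi_s-1)^2\le e^{P\kappa^2}-1\le\theta^2$ in the last $P$ steps.

Within a block, let $\Lambda_s=\sum_{t<s}\chi_t$, so that $\|\Lambda\|^2=(2\ell^3+\ell)/3$. Since $\Psi_{s-1}-\Psi_s=\xi_s\Psi_s$, summation by parts over the block gives

$$\sum_t\chi_t\Psi_t=\sum_s\Lambda_s\xi_s+\sum_s\Lambda_s\xi_s(\Psi_s-1).\tag{6}$$

The terms of the last sum are orthogonal, so its second moment is at most $\|\Lambda\|^2\kappa^2\theta^2$.

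On block $k$, define two standard Gaussians for each worker:

- $\alpha_{k,i}$ is the standardized component of $(g_{t,i})_t$ along the vector $(-\chi_t\lambda^{-(T-1-t)})_t$. This vector has length $W_k\in[\sqrt{2\ell},2\sqrt{2\ell}]$.
- $\beta_{k,i}$ is the standardized component of $(a_{s,i})_s$ along $-\Lambda$.

Fix disjoint groups $\mathcal A,\mathcal B$ of $m$ workers each. In every coordinate, keep the $\alpha_{k,i}$ with $i\in\mathcal A$ and the $\beta_{k,i}$ with $i\in\mathcal B$ as private inputs. Put all orthogonal Gaussian components of the data into $\mathcal G$. In the notation of Lemma C.1, (6) becomes

$$y_T=Y+\sum_{k=1}^nc_k\alpha_k(\beta_k+\gamma_k+\varrho_k),\qquad c_k=\frac{\eta^2\sigma\nu\,m\|\Lambda\|}{8\lambda M^2\sqrt d\,W_k}.$$

Here $\gamma_k=m^{-1/2}\sum_{i\notin\mathcal B}\beta_{k,i}$ is $\mathcal G$-measurable. The variables $Y$ and $\varrho_k$ are functions of $\mathcal G$ and the inputs of $\mathcal B$, and $\mathbb E\varrho_k^2\le(M/m)\theta^2\le3\theta^2$. All the $c_k$ lie in an interval $[c_*,2c_*]$ with $c_*\asymp\eta^2\sigma\nu\ell/(M\sqrt d)$.

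**Step 4: Conclusion.** The $\alpha_k$ are independent standard Gaussians, independent of the $\varrho_k$. Over all coordinates, the remainder $\sum_kc_k\alpha_k\varrho_k$ therefore has $L^2$ norm at most $4\theta c_*\sqrt{nd}$. Apply Lemma C.1 to $\hat y-Y$ and use (5):

$$\|\hat y-y_T\|_2\ge c_*\sqrt{nd}\,\big(e^{-24(1+b)}-4\theta\big)\ge\tfrac12e^{-24(1+b)}c_*\sqrt{nd}.$$

Finally,

$$c_*\sqrt{nd}\gtrsim\frac{\eta^2\sigma\nu\sqrt{P\ell}}M\gtrsim\frac{\sigma\nu}M\sqrt{\frac\tau b}\,\eta^{3/2}.\qquad∎$$

## D PROOF OF THEOREM 5.3

We reveal all the samples and hide only part of their order.

**Step 1: Hidden swaps.** Fix an integer $\ell\ge2$, to be chosen below. Divide the last $2\ell n$ steps into $n=\lfloor T/(2\ell)\rfloor$ blocks. Draw a base data set and independent uniform signs $\alpha_{k,i}$. Worker $i$ receives the two halves of block $k$ in the base order if $\alpha_{k,i}=1$, and swapped otherwise. The resulting samples have the correct law.

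Let $\mathcal G$ consist of the base data and the protocol's randomness. Facts (F1) and (F2) apply with $X_i=(\alpha_{k,i})_k$ and $P=T$.

**Step 2: Expanding the reference run.** In this step, $O(\cdot)$ denotes a deterministic bound with constants depending on the problem and $\ell$. Let $F_t$ be the averaged sample gradient field at step $t$. By Taylor's theorem, block $k$ maps $x$ to

$$x-\eta\sum_tF_t(x)+\eta^2\Xi_k(x,\alpha_k)+O(\eta^3),\qquad\Xi_k=\sum_{s<t}(\nabla F_t)F_s,$$

with sums over the block. The first sum does not depend on the signs. The function $\Xi_k$ is bounded and Lipschitz in $x$.

Let $o_k$ be the iterate of SGD on the base data at the start of block $k$, and let $o_k+\Delta_k$ be the actual iterate. Then $\|\Delta_{k+1}\|\le(1+O(\eta))\|\Delta_k\|+O(\eta^2)$, so $\Delta_k=O(\eta)$. Linearizing gives

$$\Delta_{k+1}=\Big(I-\eta\sum_t\nabla F_t(o_k)\Big)\Delta_k+\eta^2\big[\Xi_k(o_k,\alpha_k)-\Xi_k(o_k,\mathbf 1)\big]+O(\eta^3).$$

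Let $J_k$ be the ordered product of the matrices in parentheses over the blocks after $k$. Then

$$y_T=Y+\eta^2\sum_kJ_k\Xi_k(o_k,\alpha_k)+O(\eta^2),\tag{7}$$

where $Y$, $J_k$ and $o_k$ are $\mathcal G$-measurable.

**Step 3: Interaction coefficients.** Let $J(u)$ be the Jacobian at $\phi(u)$ of the flow from time $u$ to time $1$. It is invertible. By the hypothesis and continuity, some unit vector $w$ satisfies

$$\Gamma:=\int_0^1\mathbb E\big\langle w,J(u)[\zeta,\zeta'](\phi(u))\big\rangle^2du>0.$$

Put $Z=\sum_k\langle w,J_k\Xi_k(o_k,\alpha_k)\rangle$. This is a polynomial of degree at most two in the signs.

Within block $k$, let $\psi_{t,i}$ be half the difference of worker $i$'s base gradient fields at positions $t$ and $\ell+t$. The sign-dependent parts of $F_t$ and $F_{\ell+t}$ are $V_t$ and $-V_t$, where $V_t=\frac1M\sum_i\alpha_{k,i}\psi_{t,i}$. The part of $\Xi_k$ that is quadratic in $V$ is therefore

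$$\sum_{s<t\le\ell}(\nabla V_t)V_s-\sum_{t\le s\le\ell}(\nabla V_t)V_s.$$

For $i<j$, the coefficient of $\alpha_{k,i}\alpha_{k,j}$ in $Z$ is thus $c_k^{ij}/M^2$, where

$$c_k^{ij}=\Big\langle w,\,J_k\Big(\sum_{t\ne s}\operatorname{sgn}(t-s)[\psi_{t,i},\psi_{s,j}]-\sum_t\big((\nabla\psi_{t,i})\psi_{t,j}+(\nabla\psi_{t,j})\psi_{t,i}\big)\Big)(o_k)\Big\rangle.$$

The iterates $o_k$ and the products $J_k$ are Euler schemes for the flow and its linearization, perturbed by martingale differences of size $O(\eta)$. By Grönwall's inequality, they are within $O(\sqrt\eta)$ of $\phi(k/n)$ and $J(k/n)$ in $L^2$, uniformly in $k$. Since $c_k^{ij}$ is a bounded Lipschitz function of them, substituting these limits changes its moments by $o(1)$.

After this substitution, the $\ell^2$ summands are orthogonal, because they are bilinear in distinct pairs of independent centered fields. Each $\psi$ is half the difference of two independent noise fields. Each off-diagonal summand therefore has second moment equal to one quarter of the integrand of $\Gamma$ at $u=k/n$. Applying Lemma B.1 to the sums over $t$ and over $s$ bounds the $L^4$ norm by a constant times $\ell$. Hence, for large $T$,

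$$\sum_k\mathbb E(c_k^{ij})^2\ge\frac{n\ell^2\Gamma}{10},\qquad\sum_k\mathbb E(c_k^{ij})^4\le C_1n\ell^4,\tag{8}$$

where $C_1$ depends only on the problem.

**Step 4: Few directions lose their variance.** We use the small-ball inequality of Rudelson & Vershynin (2013). For $X$ uniform on $\{\pm1\}^n$, an orthogonal projection $A$ of rank $m$, and any vector $v$, it gives

$$\Pr\big(\|AX-v\|<\tfrac12\sqrt m\big)\le2e^{-cm}$$

with an absolute constant $c>0$.

Let $\Sigma_i=\operatorname{Cov}(X_i\mid\mathcal G,\Pi)$, and let $m_i$ count its eigenvalues below $1/8$. Take $A$ to project onto their eigenspaces, and let $v$ be the conditional mean of $AX_i$. By Markov's inequality, the event above has conditional probability at least $1/2$. The conditional law of $X_i$ therefore has relative entropy at least $\frac12(cm_i-\ln2)-\ln2$ with respect to the uniform law. By (F2), for large $T$,

$$\frac1M\sum_i\mathbb Em_i\le C_2\,db\ell n,\tag{9}$$

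where $C_2$ is absolute.

**Step 5: The remaining variance.** Let $C^{ij}=\operatorname{diag}(c_k^{ij})_k$. Expand $Z$ around the conditional means of the $X_i$. By (F1), the centered bilinear terms are orthogonal to each other and to the linear terms. Therefore

$$\operatorname{Var}(Z\mid\mathcal G,\Pi)\ge\frac1{M^4}\sum_{i<j}\operatorname{tr}(C^{ij}\Sigma_iC^{ij}\Sigma_j)\ge\frac1{64M^4}\sum_{i<j}\|P_iC^{ij}P_j\|_F^2,$$

where $P_i$ projects onto the eigenspaces of $\Sigma_i$ with eigenvalues at least $1/8$.

The matrix $C^{ij}-P_iC^{ij}P_j$ has rank at most $m_i+m_j$. The Eckart–Young theorem and Cauchy–Schwarz give

$$\|P_iC^{ij}P_j\|_F^2\ge\sum_k(c_k^{ij})^2-\Big((m_i+m_j)\sum_k(c_k^{ij})^4\Big)^{1/2}.$$

Take expectations and average over pairs. By (8), (9) and Cauchy–Schwarz, the result is at least

$$n\ell^2\Big(\frac\Gamma{10}-\sqrt{2C_1C_2\,db\ell}\Big).$$

Choose $b_1$ so that $\sqrt{4C_1C_2db_1}\le\Gamma/20$, and set $\ell=\lfloor2b_1/b\rfloor\ge2$. Then

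$$\mathbb E\operatorname{Var}(Z\mid\mathcal G,\Pi)\gtrsim\frac{n\ell^2\Gamma}{M^2}\gtrsim\frac{\Gamma b_1}{\eta\,bM^2}.$$

The output $\hat y$ is a function of $(\mathcal G,\Pi)$, so (7) gives

$$\|\hat y-y_T\|_2\ge\eta^2\sqrt{\mathbb E\operatorname{Var}(Z\mid\mathcal G,\Pi)}-O(\eta^2)\ge\frac{c_1}{M\sqrt b}\,\eta^{3/2}-O(\eta^2).\qquad∎$$
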